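\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\vv{{\mathbf v}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Spectral localization of the weighted taper]{Spectral localization of the weighted taper in Thomson's multitaper F-test: a short proof and a correction at the band edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wu stated six estimates for the Fourier transform of the weighted taper in Thomson's multitaper $F$-test. They concern sample size $N$, bandwidth $W\to0$ with $NW\to\infty$, and a prescribed number of tapers that falls short of $2NW$ by order $\log(NW)\log N$. We give a short proof of five of them in full, and of the remaining one, at the band edge, when $W=O(N^{-3/5})$. The band-edge estimate is false in general: for every $0<\alpha<3/5$ it fails along some sequence $W\sim N^{-\alpha}$. We prove a corrected form. The same argument gives the main theorem of the revised version of Wu's paper. It uses Slepian's differential equation, his zero count and Parseval's identity, and needs no bounds on the concentration eigenvalues from the literature.
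\end{abstract}

\maketitle

\section{Introduction}

Slepian \cite{Slepian} developed the theory of discrete prolate spheroidal sequences (DPSS) and wave functions (DPSWF) as the discrete counterpart of his work with Pollak \cite{SP}. Thomson \cite{Thomson} made them the basis of multitaper spectral analysis; see \cite{AR,DW,KRD} for quantitative results on their use. This paper concerns the taper that determines the numerator of Thomson's $F$-test for a sinusoid in noise.

Write $N$ for the sample size, $W$ for the bandwidth, and $\vv_k\in\mathbb R^N$ and $U_k$ for the $k$-th DPSS and DPSWF. With the tapers $\vv_0,\dots,\vv_K$, the numerator of the $F$-statistic of a series $X_0,\dots,X_{N-1}$ at frequency $f$ is $K|\sum_jw_jX_je^{-i2\pi jf}|^2$, where
\[
w:=\frac{\sum_{k=0}^KU_k(0)\vv_k}{\sqrt{\sum_{k=0}^KU_k(0)^2}}
\]
is the \emph{weighted taper}, a unit vector. The response of the numerator to a sinusoid is thus described by $\hat w(f):=\sum_{j=0}^{N-1}w_je^{-i2\pi jf}$. Wu \cite{WuA} observed that $|\hat w|$ has a narrow peak at the origin and quantified this by six estimates. Our aim is a short proof of that theorem in the following form, in which item (v) has been corrected.

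\begin{theorem}\label{thm:main}
Fix $c>3$, and let $W=W(N)\to0$ with $NW\to\infty$. Put
\[
G:=\Big\lfloor\frac{4c}{\pi^2}\log(100NW+25)\log N\Big\rfloor,\qquad K:=\lfloor2NW\rfloor-G,
\]
$f_*:=(1-G(NW)^{-1/4})W$ and $\Lambda:=\log(NW)\log N$. Suppose $K\ge0$, so that $w$ is defined. For large $N$, with implied constants depending only on $c$:
\begin{itemize}
\item[(i)] $|\hat w(0)|=\sqrt N+O(\Lambda N^{-1/2}W^{-1})$;
\smallskip
\item[(ii)] $|\hat w(\frac1{\gamma N})|=\frac\gamma\pi\sin(\frac\pi\gamma)\sqrt N+O(\Lambda N^{-1/2}W^{-1})$ for $\gamma>1$;
\smallskip
\item[(iii)] for integers $1\le k\le NW/\log(NW)$, $|\hat w(k/N)|=O(\Lambda N^{-1/2}W^{-1})$, and $|\hat w(f)|\le\frac{\sqrt N}{\pi k}+O(\Lambda N^{-1/2}W^{-1})$ on $(\frac kN,\frac{k+1}N)$;
\smallskip
\item[(iv)] $|\hat w(f)|=O(\Lambda N^{-3/8}W^{-7/8})$ on $[W/\log(NW),f_*]$;
\smallskip
\item[(v)] $|\hat w(f)|=O\big(\Lambda N^{-3/8}W^{-9/8}+\sqrt{\Lambda/W}\big)$ on $(f_*,W]$;
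\smallskip
\item[(vi)] $|\hat w(f)|=O(N^{-4}W^{-1/2})$ on $[W,1/2]$.
\end{itemize}
\end{theorem}

Items (i)--(iv) are those of \cite[Theorem 1.1]{WuA}, with $\pi k$ in place of $3k$. Item (vi) improves both bounds stated there, namely $O(N^{-3/2}W^{-1/2})$ up to $(1+\tau)W$ and $O(N^{-7/2}W^{-1/2})$ beyond, for fixed $\tau>0$. Item (v) is stated in \cite{WuA} without the term $\sqrt{\Lambda/W}$. Since $W^{-1/2}=N^{-3/8}W^{-9/8}(N^3W^5)^{1/8}$, we recover it as stated when $W=O(N^{-3/5})$. It cannot be proved as stated for all $W$, because it is false, and the exponent $3/5$ is the exact threshold.

\begin{proposition}\label{prop:false}
Fix $c>3$ and $0<\alpha<3/5$. There are a sequence $W=N^{-\alpha}+O(1/N)$ and a constant $c'>0$ such that, in the notation of Theorem \ref{thm:main} and for all large $N$,
\[
\sup_{f\in(f_*,W]}|\hat w(f)|\ge c'\,W^{-1/2}(\log N)^{-7/2}.
\]
In particular, this supremum is not $O(\Lambda N^{-3/8}W^{-9/8})$.
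\end{proposition}

Theorem \ref{thm:main} follows by substitution from the first two estimates below. Throughout, $L:=\log(NW)$ and $D_N(f):=\sin(\pi Nf)/\sin(\pi f)$. We write $X\lesssim Y$ for $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0>0$ with the following property. Let $W\le1/4$, $NW\ge3$ and $0\le K\le2NW-1$, and put
\[
g:=2NW-K,\qquad d:=1+\frac g{\log(4NW/g)},\qquad\rho:=\exp\Big(-\frac{4g}{L+C_0}\Big).
\]
Then
\begin{align}
\Big||\hat w(f)|-\frac{|D_N(f)|}{\sqrt N}\Big|&\lesssim\frac d{\sqrt{W\,(d+N(W-f))}}&&(0\le f\le W),\label{eq:in}\\
|\hat w(f)|&\lesssim\frac\rho{\sqrt{W+N(f^2-W^2)}}&&(W\le f\le1/2),\label{eq:out}\\
\int_{W<|f|\le1/2}|\hat w(f)|^2\,df&\lesssim\frac{\rho^2}{NW}.\label{eq:leak}
\end{align}
\end{theorem}

The closest earlier result is the revised version \cite{WuB} of \cite{WuA}, and the shape of \eqref{eq:in}--\eqref{eq:leak} is due to it. That version no longer asserts the bound refuted by Proposition \ref{prop:false}. It obtains the three estimates for $W=N^{-\beta}$, $0<\beta<1$, and $g=O(L^2)$, with essentially $\pi^2/4$ in place of $4$ in $\rho$. Its main theorem follows from ours (Remark \ref{rem:revised}); estimate \eqref{eq:leak} is included only for this purpose. Both of Wu's proofs bound the $U_k$ one at a time in terms of their concentration eigenvalues. They import the eigenvalue bounds of Karnik, Romberg and Davenport \cite{KRD}, the results of Said and Beex \cite{SB}, and the elliptic-integral estimates of Bonami and Karoui \cite{BK} for the continuous problem.

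We need none of these inputs. The simplification is to \emph{sum over $k$ near the band edge}, where Parseval's identity $\sum_kU_k(f)^2=N$ already gives a bound of the right order. Monotone quantities attached to the differential equation then carry this bound to all other frequencies.

The individual tools are known. The comparison with $D_N$ and the normal form \eqref{eq:normal} appear in \cite{WuA}. Monotone energies are the Sonin--P\'olya method \cite[\S7.31]{Szego}, used for prolate functions in \cite{Osipov,SB,WuA,WuB}. Locating the turning point by counting zeros follows Osipov \cite{Osipov} and \cite{BK}.

Section \ref{sec:background} recalls the facts we take from Slepian, and Section \ref{sec:lemmas} proves four lemmas. The theorems are proved in Section \ref{sec:proof}, and the proposition in Section \ref{sec:false}.

\section{Mathematical Background}\label{sec:background}

From now on, $W\le1/4$ and $NW\ge3$.

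\subsection{A review of DPSS and DPSWF}
The $N\times N$ prolate matrix has entries $\frac{\sin(2\pi W(m-n))}{\pi(m-n)}$, with $2W$ on the diagonal. We use the following classical facts from \cite{Slepian}. Its eigenvalues $1>\lambda_0>\dots>\lambda_{N-1}>0$ are simple, and the DPSS $\vv_k$ are its orthonormal eigenvectors. With $\epsilon_k=1$ for even $k$ and $\epsilon_k=i$ for odd $k$, the DPSWF
\[
U_k(f):=\epsilon_k\sum_{n=0}^{N-1}\vv_{k,n}e^{i2\pi f(n-(N-1)/2)}
\]
is real, has the parity of $k$, and has exactly $k$ zeros in $(-W,W)$. There are numbers $\theta_0>\dots>\theta_{N-1}$ such that
\begin{equation}\label{eq:slepian}
\big((\cos2\pi f-\cos2\pi W)U_k'\big)'+\pi^2\big((N^2-1)\cos2\pi f-4\theta_k\big)U_k=0.
\end{equation}

By definition, the $U_k$ are orthonormal on $[-1/2,1/2]$ and $\int_{-W}^WU_kU_l=\lambda_k\delta_{kl}$. Parseval's identity in the basis $(\vv_k)$ gives
\begin{equation}\label{eq:parseval}
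\sum_{k=0}^{N-1}U_k(0)U_k(f)=D_N(f),\qquad\sum_{k=0}^{N-1}U_k^{(j)}(f)^2\le(\pi N)^{2j}N\quad(j\ge0).
\end{equation}

\subsection{The differential equation in normal form}
Put
\[
p(f):=\frac{N(\cos2\pi f-\cos2\pi W)}{2\pi\sin2\pi W},\qquad t_k:=\frac{4\theta_k-(N^2-1)\cos2\pi W}{2\pi N\sin2\pi W}.
\]
Then $t_0>\dots>t_{N-1}$, and \eqref{eq:slepian} reads
\begin{equation}\label{eq:ode}
(pU_k')'+q_kU_k=0,\qquad q_k:=\pi^2\big((N^2-1)p-N^2t_k\big).
\end{equation}
Near $W$ we have $p(f)\approx N(W-f)$, so $t_k$ measures the distance from the turning point of $U_k$ to the band edge in units of $1/N$.

We record some elementary properties of $p$. It is even and decreases on $[0,1/2]$. Differentiation and $\sin2\pi W\ge4W$ give
\begin{equation}\label{eq:pid}
p'^2-2pp''=N^2+4\pi^2p^2,\qquad|p''|\le N^2.
\end{equation}
On $[0,W]$, the function $|p'|=N\sin(2\pi f)/\sin(2\pi W)$ lies between $Nf/W$ and $N$. Hence
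\begin{equation}\label{eq:pin}
\frac{N(W-f)}2\le\frac{N(W^2-f^2)}{2W}\le p(f)\le N(W-f)\qquad(0\le f\le W).
\end{equation}
For $0<t<p(0)$, define $a_t\in(0,W)$ by $p(a_t)=t$. By \eqref{eq:pin},
\begin{equation}\label{eq:at}
t\le N(W-a_t)\le2t,\qquad\Big|\int_0^{a_t}\frac Np-\log\frac{NW}t\Big|\le\log2,\qquad\int_0^{a_t}\frac N{p^2}\le\frac4t.
\end{equation}
Writing the difference of cosines as a product of sines, we also get
\begin{equation}\label{eq:pout}
|p(f)|\asymp\frac{N|f^2-W^2|}W\quad\text{on }[0,1/2],\qquad\text{so}\qquad\int_0^{1/2}\frac{df}{1+|p|}\lesssim\frac LN.
\end{equation}

Where $p\ne0$, set $\Psi_k:=|p|^{1/2}U_k$. By \eqref{eq:ode} and \eqref{eq:pid},
\begin{equation}\label{eq:normal}
\Psi_k''+Q_k\Psi_k=0,\qquad Q_k:=\pi^2N^2\Big(1-\frac{t_k}p\Big)+\frac{N^2}{4p^2}.
\end{equation}
The \emph{energy} $E_k:=\Psi_k'^2+Q_k\Psi_k^2$ satisfies $E_k'=Q_k'\Psi_k^2$. It can also be written without $t_k$:
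\[
E_k=\Psi_k'^2-\Psi_k\Psi_k''=|p|\Big(U_k'^2-U_kU_k''-\tfrac12(\log|p|)''U_k^2\Big).
\]
Where $p\ge1$ we have $|(\log p)''|\le2N^2$, and therefore
\begin{equation}\label{eq:energy}
|E_k|\lesssim p\,\big(N^2U_k^2+U_k'^2+N^{-2}U_k''^2\big).
\end{equation}

\section{Technical lemmas}\label{sec:lemmas}

The first lemma carries Parseval's bound from the band edge into the band.

\begin{lemma}[Inside the band]\label{lem:in}
For $t\ge1$ and $0\le f\le W$,
\[
\sum_{k:\,t_k\le t}U_k(f)^2\lesssim\frac{Nt}{t+p(f)}.
\]
In particular, at $f=0$ the sum is $\lesssim t/W$.
\end{lemma}

\begin{proof}
If $p(f)\le2t$, use \eqref{eq:parseval}. Otherwise $f<a_{2t}$. Let $t_k\le t$. On $[0,a_{2t}]$ the function $1/p$ increases and is at most $1/(2t)$, so
\[
Q_k\ge\tfrac12\pi^2N^2,\qquad Q_k'\ge-\pi^2N^2t\,(1/p)'.
\]
Thus $E_k'=Q_k'\Psi_k^2\ge-2t(1/p)'E_k$, which says that $e^{2t/p}E_k$ is nondecreasing. Consequently
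\begin{equation}\label{eq:transport}
\tfrac12\pi^2N^2p(f)U_k(f)^2\le E_k(f)\le e\,E_k(x)\qquad(f\le x\le a_{2t}).
\end{equation}
Take $x=a_{2t}$ and sum over $k$. By \eqref{eq:energy} and \eqref{eq:parseval}, $\sum_k|E_k(a_{2t})|\lesssim tN^3$, which proves the claim.
\end{proof}

The second lemma carries the same bound across the interval between the turning point and $W$, where $U_k$ does not oscillate.

\begin{lemma}[At the band edge]\label{lem:edge}
If $t_k\ge t>0$, then $t<p(0)$ and $U_k^2$ is strictly decreasing on $[a_t,W]$. Moreover, for every $t>0$,
\[
\sum_{k:\,t_k\ge t}U_k(W)^2\lesssim Ne^{-9t}.
\]
\end{lemma}

\begin{proof}
Let $t_k\ge t$ and $J_k:=-pU_kU_k'$. On the subinterval of $[0,W)$ where $p\le t$, equation \eqref{eq:ode} and the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:J}
-J_k'=pU_k'^2-q_kU_k^2\ge pU_k'^2+\pi^2N^2(t-p)U_k^2\ge2\pi N\sqrt{\frac{t-p}p}\,J_k.
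\end{equation}
Since $J_k(W)=0$, the first inequality shows that $J_k>0$ on this subinterval, so $U_k^2$ strictly decreases there. By parity $J_k(0)=0$, and hence $t<p(0)$.

For the sum, \eqref{eq:parseval} lets us assume $t\ge2$. Integrate \eqref{eq:J} from $a_t$ to $a_1$, substituting $u=p(f)$ and using $|p'|\le N$:
\[
\log\frac{J_k(a_t)}{J_k(a_1)}\ge2\pi\int_1^t\sqrt{\frac{t-u}u}\,du\ge\pi^2t-4\pi\sqrt t\ge9t-C.
\]
Integrating the first inequality of \eqref{eq:J} from $a_1$ to $W$ gives
\[
J_k(a_1)\ge\pi^2N^2(t-1)(W-a_1)U_k(W)^2\ge Nt\,U_k(W)^2.
\]
Finally, $\sum_k|J_k(a_t)|\le\pi tN^2$ by Cauchy--Schwarz and \eqref{eq:parseval}. The three bounds together prove the claim.
\end{proof}

Beyond the edge, $U_k$ is controlled by $U_k(W)$. The inequality $|U_k|\le|U_k(W)|$ obtained along the way is also in \cite[Theorem 2]{SB}.

\begin{lemma}[Outside the band]\label{lem:out}
If $t_k>0$ and $W\le f\le1/2$, then
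\[
U_k(f)^2\lesssim\frac{1+t_k}{1+|p(f)|}\,U_k(W)^2.
\]
\end{lemma}

\begin{proof}
On $(W,1/2]$ both $p$ and $q_k$ are negative and decreasing. Hence
\[
\Big(U_k^2+\frac p{q_k}U_k'^2\Big)'=-\frac{(pq_k)'}{q_k^2}U_k'^2\le0,\qquad\text{so}\qquad U_k^2+\frac p{q_k}U_k'^2\le U_k(W)^2.
\]
This settles the case $|p(f)|\le1$. Otherwise choose $b\in(W,f)$ with $p(b)=-1$. At $b$ we have $|q_k|+Q_k\lesssim N^2(1+t_k)$, and $|p'|\lesssim N$ by \eqref{eq:pid}. The last display therefore gives $E_k(b)\lesssim N^2(1+t_k)U_k(W)^2$. On $(W,1/2]$ the function $Q_k$ decreases and exceeds $\pi^2N^2$, so $\pi^2N^2|p(f)|U_k(f)^2\le E_k(f)\le E_k(b)$.
\end{proof}

It remains to locate $t_K$, which we do by counting zeros. Its positivity is also contained in \cite[Theorem 1]{SB}.

\begin{lemma}[The turning point]\label{lem:turn}
Let $K$, $g$ and $d$ be as in Theorem \ref{thm:general}. Then $t_K>0$ and, for an absolute constant $C_0>0$,
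\[
\frac g{L+C_0}-1\le t_K\lesssim d.
\]
\end{lemma}

\begin{proof}
If $t_K\le0$, then $\inf_{(-W,W)}Q_K>\pi^2N^2$. By Sturm comparison, the $K$ zeros of $U_K$ then cut $(-W,W)$ into $K+1$ intervals shorter than $1/N$. This contradicts $K+1\le2NW$.

Put $t:=\max(t_K,1)$. Then $t<p(0)$, by Lemma \ref{lem:edge} and $p(0)\ge NW/2$. Let $Q$ be given by \eqref{eq:normal} with $t$ in place of $t_k$. Let $\Psi\not\equiv0$ be a real solution of $\Psi''+Q\Psi=0$, with $Z$ zeros in $[-a_t,a_t]$. On this interval set
\[
\omega:=\pi N\Big(1-\frac t{2p}\Big)\in\Big[\frac{\pi N}2,\pi N\Big],\qquad\text{so that}\qquad\omega^2-Q=\frac{N^2(\pi^2t^2-1)}{4p^2}.
\]
The Pr\"ufer angle $\phi$, defined by $\omega\Psi=r\sin\phi$ and $\Psi'=r\cos\phi$ with $r>0$, satisfies
\[
\phi'=\omega-\frac{\omega^2-Q}\omega\sin^2\phi+\frac{\omega'}{2\omega}\sin2\phi.
\]
It crosses multiples of $\pi$ only upwards, so $Z=\frac1\pi\int_{-a_t}^{a_t}\phi'+O(1)$. The first term contributes $2Na_t-t\int_0^{a_t}N/p$ to $Z$. The second contributes between $-t^2\int_0^{a_t}N/p^2$ and $0$. The third contributes $O(1)$, since $\omega$ is monotone on each side of $0$. Now \eqref{eq:at} gives
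\begin{equation}\label{eq:count}
t\Big(\log\frac{NW}t+1\Big)-C\le2NW-Z\le t\Big(\log\frac{NW}t+9\Big)+C.
\end{equation}

If $t_K\ge1$, take $\Psi=\Psi_K$. Then $Z=K$, because $U_K$ has no zero in $[a_t,W)$ by Lemma \ref{lem:edge}. If $t_K<1$, then $Q_K>Q$, and Sturm comparison gives $K\ge Z-1$. In both cases \eqref{eq:count} yields $g\le t(L+C_0)$, which proves the lower bound.

For the upper bound we may assume $t=t_K$. As $g\ge1$, \eqref{eq:count} gives $t(\log(NW/t)+1)\lesssim g$. Since $t<NW$, it follows that $t\lesssim g$, and so $\log(4NW/g)\lesssim\log(NW/t)+1$. Hence $t\lesssim g/\log(4NW/g)$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:proof}

Put
\[
S(f):=\sum_{k\le K}U_k(0)U_k(f),\qquad R(f):=\sum_{k>K}U_k(f)^2.
\]
Then $S(0)=N-R(0)$, which is positive because $U_0(0)\ne0$. By Cauchy--Schwarz and \eqref{eq:parseval},
\begin{equation}\label{eq:w}
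|\hat w(f)|^2=\frac{S(f)^2}{N-R(0)}\le\sum_{k\le K}U_k(f)^2\le N.
\end{equation}

\begin{proof}[Proof of \eqref{eq:in}]
For $k>K$ we have $t_k<t_K\lesssim d$. So Lemma \ref{lem:in} and \eqref{eq:pin} give
\[
R(0)\lesssim\frac dW,\qquad R(0)+R(f)\lesssim\frac{Nd}{d+N(W-f)}.
\]
By \eqref{eq:parseval} and Cauchy--Schwarz, $|S(f)-D_N(f)|\le\sqrt{R(0)R(f)}$. By \eqref{eq:w},
\[
0\le\sqrt N|\hat w(f)|-|S(f)|=|\hat w(f)|\big(\sqrt N-\sqrt{N-R(0)}\big)\le R(0).
\]
Each of these two errors is at most $\sqrt{R(0)(R(0)+R(f))}$. Adding them and dividing by $\sqrt N$ gives \eqref{eq:in}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:out}]
Put $s_k:=1+t_k$, so that $s_k\ge s_K>1$ for $k\le K$. Lemma \ref{lem:in} gives $R(0)\lesssim s_K/W$. Apply Lemma \ref{lem:in} to the blocks $2^j\le s_k<2^{j+1}$, and Lemma \ref{lem:edge} to the blocks $j\le t_k-t_K<j+1$. Summing over $j\ge0$, we get
\begin{equation}\label{eq:blocks}
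\sum_{k\le K}s_k^{-2}U_k(0)^2\lesssim\frac1W,\qquad\sum_{k\le K}s_k^3U_k(W)^2\lesssim Ns_K^3e^{-9t_K}.
\end{equation}
Now \eqref{eq:w}, Cauchy--Schwarz and Lemma \ref{lem:out} give, on $[W,1/2]$,
\begin{equation}\label{eq:outpoint}
N|\hat w|^2=S^2+R(0)|\hat w|^2\lesssim\frac1W\sum_{k\le K}s_k^2U_k^2\lesssim\frac{Ns_K^3e^{-9t_K}}{W(1+|p|)}.
\end{equation}
By Lemma \ref{lem:turn}, $s_K^4e^{-9t_K}\lesssim e^{-8t_K}\lesssim\rho^2$. Together with \eqref{eq:pout}, this proves \eqref{eq:out}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For large $N$, estimates \eqref{eq:in} and \eqref{eq:out} apply, with $G\le g<G+1$ and $d=O(\Lambda)$. Since $1/\sin\pi f=1/(\pi f)+O(1)$ on $(0,1/2]$, \eqref{eq:in} gives
\begin{equation}\label{eq:sinc}
|\hat w(f)|=\sqrt N\,\Big|\frac{\sin\pi Nf}{\pi Nf}\Big|+O\Big(\frac d{\sqrt N\,W}\Big)\qquad(0\le f\le2W/3).
\end{equation}
This contains (i), (ii) and (iii).

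On $[W/L,f_*]$ we have $|D_N(f)|\le L/(2W)$ and $W-f\ge W(NW)^{-1/4}$. So \eqref{eq:in} gives $|\hat w(f)|=O(\Lambda(NW)^{1/8}N^{-1/2}W^{-1})$, which is (iv).

For (v), suppose first that $f_*\ge W/2$. Then $|D_N(f)|/\sqrt N\le1/(W\sqrt N)\le W^{-1/2}$ on $(f_*,W]$, and \eqref{eq:in} gives $|\hat w(f)|\lesssim\sqrt{d/W}$. If instead $f_*<W/2$, then $NW<(2G)^4=O(\log^8N)$. In that case $N^{-3/8}W^{-9/8}=N^{3/4}(NW)^{-9/8}\ge\sqrt N$ for large $N$, and (v) follows from \eqref{eq:w}.

Finally, $4c/\pi^2>1$ and $L\to\infty$, so $g\ge(L+C_0)\log N$ for large $N$. Thus $\rho\le N^{-4}$, and \eqref{eq:out} gives (vi).
\end{proof}

The remaining estimate of Theorem \ref{thm:general} was not used above.

\begin{proof}[Proof of \eqref{eq:leak}]
We first show that $U_k(0)^2\lesssim s_k^2/(WL)$ for $k\le K$. If $s_k\ge\sqrt{NW}/4$, then $L\lesssim s_k$ and Lemma \ref{lem:in} suffices. Otherwise take $t=s_k$ and $f=0$ in \eqref{eq:transport}, divide by $p(x)$, and integrate over $0\le x\le a_{2t}$. Since $\int_0^{a_{2t}}N/p\ge L/2$ by \eqref{eq:at}, we obtain
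\[
N^2WL\,U_k(0)^2\lesssim\int_0^{a_{2t}}\frac{E_k}p\lesssim N^2.
\]
The last step uses \eqref{eq:energy} and Plancherel's bound $\int_{-1/2}^{1/2}(U_k^{(j)})^2\le(\pi N)^{2j}$.

Next, Lemma \ref{lem:out} and \eqref{eq:pout} give $1-\lambda_k=2\int_W^{1/2}U_k^2\lesssim s_kU_k(W)^2L/N$. By orthogonality and \eqref{eq:blocks},
\[
\int_{W<|f|\le1/2}S^2=\sum_{k\le K}(1-\lambda_k)U_k(0)^2\lesssim\frac1{NW}\sum_{k\le K}s_k^3U_k(W)^2\lesssim\frac{\rho^2}W.
\]
By \eqref{eq:outpoint}, \eqref{eq:pout} and $L\le NW$, the integral of $R(0)|\hat w|^2$ over the same set is $\lesssim s_K^4e^{-9t_K}/W\lesssim\rho^2/W$. Integrating the identity in \eqref{eq:outpoint} finishes the proof.
\end{proof}

\begin{remark}\label{rem:revised}
In \cite[Theorem 1.1]{WuB}, $W=N^{-\beta}$ with $0<\beta<1$, and there are $\lfloor2NW\rfloor-G$ tapers for an integer $0\le G=O(L^2)$. In our notation $G+1\le g<G+2$, so for large $N$
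\[
d\asymp1+\frac GL,\qquad\rho\le\exp\Big(-\frac{\pi^2G}{4\log(100NW+25)}\Big).
\]
The first three items of that theorem then follow from \eqref{eq:sinc} and \eqref{eq:w}, and the last two from \eqref{eq:in}--\eqref{eq:leak}.
\end{remark}

\section{Proof of Proposition \ref{prop:false}}\label{sec:false}

The tapers depend continuously on $W$, whereas their number jumps. We show that the single term gained at a jump is already larger than the bound claimed in \cite{WuA}. In this section $N$ is large, and constants may depend on $c$ and $\alpha$.

\emph{Choice of $W$.}
Regard $G=\lfloor\frac{4c}{\pi^2}\log(50m+25)\log N\rfloor$ as a function of the real variable $m=2NW$, and let $m_0:=\lceil2N^{1-\alpha}\rceil$. On $[m_0,m_0+4]$ the expression inside the floor increases by $o(1)$. So $G$ is constant on $[m_1,m_1+2]$ for some $m_1\in\{m_0,m_0+2\}$. Choose $m\in\{m_1+1,m_1+2\}$ so that $K=m-G$ is even, and put $W:=m/(2N)$. By Lemma \ref{lem:turn}, $t:=t_K\asymp\log N$.

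\emph{The last term is large.}
Drop the index $K$ from $U$, $\Psi$, $Q$ and $E$. On $[0,a_t]$ the function $Q$ is decreasing, since its derivative with respect to $1/p$ is $N^2(\frac1{2p}-\pi^2t)<0$. Also $Q(0)\le\pi^2N^2$ and $Q(a_t)=N^2/(4t^2)$. Thus $E$ is nonincreasing, while $(E/Q)'=-Q'\Psi'^2/Q^2\ge0$. As $K$ is even, $\Psi'(0)=0$, and so
\begin{equation}\label{eq:amplitude}
\Psi(0)^2\le\frac EQ\le\frac{E(0)}{Q(a_t)}\le4\pi^2t^2\Psi(0)^2\qquad\text{on }[0,a_t].
\end{equation}
Since $\Psi^2\le E/Q$, we get $U^2\lesssim t^2\Psi(0)^2/(1+|p|)$ on $[0,a_t]$. On $[a_t,W]$, Lemma \ref{lem:edge} gives $U^2\le U(a_t)^2\lesssim t\Psi(0)^2$, so the same bound holds there. Lemma \ref{lem:out} extends it to $[W,1/2]$. Integrating with \eqref{eq:pout} and using $\int_{-1/2}^{1/2}U^2=1$, we find
\[
\Psi(0)^2\gtrsim\frac N{t^2L}.
\]

On $[a_{2t}-3/N,a_{2t}]$ we have $Q\ge\pi^2N^2/2$. As $3>2\sqrt2$, Sturm comparison gives two zeros of $\Psi$ in this interval, and hence a point $f_0$ with $\Psi'(f_0)=0$. By \eqref{eq:at}, $2t\le N(W-f_0)\le7t$. By \eqref{eq:amplitude}, $|\Psi(f_0)|\ge|\Psi(0)|$. Therefore
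\begin{equation}\label{eq:large}
|U_K(0)U_K(f_0)|\ge\frac{\Psi(0)^2}{\sqrt{p(0)p(f_0)}}\gtrsim\frac{\sqrt{N/W}}{t^{5/2}L}\gtrsim\frac{\sqrt{N/W}}{(\log N)^{7/2}}.
\end{equation}
Moreover $f_*<f_0<W$, because $N(W-f_*)=G(NW)^{3/4}>7t$.

\emph{The jump.}
Fix $N$ and let $W'\uparrow W$. For $W'$ close to $W$, the value of $G$ is unchanged, the last index is $K-1$, and $f_0$ still lies in the corresponding interval $(f_*,W']$. The eigenvalues of the prolate matrix are simple, so its eigenprojections are continuous in the bandwidth. Hence
\[
S(f_0;W')\longrightarrow S(f_0;W)-U_K(0)U_K(f_0).
\]
It follows that $|S(f_0)|\ge\frac13|U_K(0)U_K(f_0)|$ either at the bandwidth $W$ or at all $W'<W$ close enough to it. Choose $W(N)$ accordingly. Since $|\hat w|\ge|S|/\sqrt N$, the lower bound in the proposition follows from \eqref{eq:large}. Its ratio to $\Lambda N^{-3/8}W^{-9/8}$ is of order $N^{(3-5\alpha)/8}(\log N)^{-11/2}$, which tends to infinity. \qed

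\begin{remark}
The band-edge argument in \cite{WuA} relies on the bound $\sup|U_k|\lesssim((k+1)N)^{1/8}W^{-5/8}$. The proof above gives $|U_K(f_0)|\gtrsim\sqrt N/\log^2N$, so that bound fails when $\alpha<1/2$.
\end{remark}

\end{document}
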